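\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry,enumitem,booktabs,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\NN}{\mathcal N}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Imop}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{The Neural Jacobian Conjecture for Tame,\\
Asymptotically Affine Activations: A Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Neural Jacobian Conjecture} (NJC) of Chen and Jiang asks whether a
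one-hidden-layer sigmoid network $\R^n\to\R^n$ with everywhere positive Jacobian
determinant is injective. We decide this question for every $C^1$ activation that
is definable in an o-minimal structure and approaches an affine asymptote at each
end of the line at a power rate or faster. In each dimension $n\ge2$, the NJC holds
for such an activation if and only if the two asymptotes coincide or the activation
is affine near both ends. In these two cases, with no definability or rate
assumption, every feedforward network of any width and depth with nowhere vanishing
Jacobian determinant is a diffeomorphism of $\R^n$. This covers rational networks
of type $(3,2)$ without real poles. In all remaining cases, which include the
logistic function, tanh, softplus and GELU, the conjecture is false. Moreover,
every orientation-preserving immersion of a closed disk in the plane is then, after
reparametrization, the restriction of a one-hidden-layer network whose Jacobian
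determinant is positive on the whole plane. Definability cannot be omitted: the NJC
holds in all dimensions and widths for certain analytic sigmoids arbitrarily
$C^1$-close to the logistic function.
\end{abstract}

\section{The Activation as the Deciding Factor in the Neural Jacobian Conjecture}

A $C^1$ map with nowhere vanishing Jacobian determinant is invertible near each
point. Chen and Jiang \cite{CJ} conjectured that for one-hidden-layer logistic
networks $\R^n\to\R^n$ this local property forces global injectivity. They proved
it for widths $N=n$ and $N=n+1$, noted that their arguments work for any activation
with positive derivative, and left the range $N\ge n+2$ open. Behind the conjecture
lies a broader question: \textbf{which neural networks turn local invertibility
into global invertibility?} For a class of activations containing the usual smooth
ones, we show that the answer depends only on the behavior of the activation at
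infinity. The results are as follows.

\begin{itemize}[leftmargin=2em]
\item \textbf{Rigidity at every depth.} If a $C^1$ activation has the same affine
asymptote at $+\infty$ and $-\infty$, or is affine near both ends, then every
feedforward network $\R^n\to\R^n$ with nowhere vanishing Jacobian determinant is a
diffeomorphism onto $\R^n$ (Theorem~\ref{thm:one} and
Proposition~\ref{prop:affine}).
\item \textbf{Flexibility with one hidden layer.} Call a $C^1$ activation
\emph{admissible} if it is o-minimally definable and approaches an affine asymptote
at each end at a power rate or faster. For every admissible activation outside the
two families above, planar positive-Jacobian networks contain all
orientation-preserving immersed disks up to reparametrization. In each fixed
dimension $n\ge2$, a network of large width $N$ can have at least
$cN^{\lfloor n/2\rfloor}$ points in one fiber (Theorem~\ref{thm:flex}).
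\item \textbf{Classification.} Together these results decide the NJC for all
admissible activations (Theorem~\ref{thm:main}). In particular, the original
conjecture is false in every dimension $n\ge2$.
\item \textbf{The role of definability.} An arbitrarily $C^1$-small oscillating
perturbation of the logistic function makes the one-hidden-layer conjecture true
(Remark~\ref{rem:wild}).
\end{itemize}

\paragraph{Earlier work and the origin of the methods.}
The polynomial models for the NJC are false. Pinchuk \cite{Pin} found a
non-injective polynomial map of $\R^2$ with positive Jacobian determinant, and
Alp\"oge refuted the complex Jacobian conjecture in dimension three in July 2026
(see \cite{Gao}). For everywhere defined real rational maps, invertibility is known
under additional hypotheses such as birationality \cite{Cam}. Standard sufficient
conditions for invertibility of a network restrict its weights, through a
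contraction bound \cite{Beh} or through signs of minors \cite{Mul}. Our rigidity
results assume only that the determinant does not vanish. They rest on Hadamard's
global inversion theorems \cite{Had,Pla}; the work lies in verifying their
hypotheses. The distinction between equal and unequal limits of a bounded
activation was found earlier by van Nuland \cite{vN}, for the different problem of
uniform approximation on $\R^n$. Our counterexamples use the description of
self-overlapping polygons by triangulations, as in Shor and Van Wyk \cite{SV}. The
main new step is a way of attaching one triangle to a network while keeping its
Jacobian determinant positive on the entire plane.

\section{The Neural Jacobian Conjecture for a General Activation}

\subsection{Function classes and notation}

All activations are $C^1$ functions $\R\to\R$. They need not be monotone or bounded.

\begin{definition}[One-hidden-layer networks]
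Let $\NN_{n,N}(\sigma)$ be the class of maps
\[
F(x)=A\sigma(Bx+c)+d,\qquad A\in\R^{n\times N},\quad B\in\R^{N\times n},\quad
c\in\R^N,\quad d\in\R^n,
\]
with $\sigma$ applied to each coordinate. Let $\NN^+_{n,N}(\sigma)$ consist of
those with $\det DF>0$ on $\R^n$. The \emph{NJC holds for $\sigma$ in dimension
$n$} if, for every $N$, all members of $\NN^+_{n,N}(\sigma)$ are injective.
\end{definition}

\begin{definition}[Feedforward networks]
A \emph{feedforward network} with activations $\sigma_1,\dots,\sigma_N$ is a map
$F:\R^n\to\R^n$ of the form
\begin{equation}\label{eq:net}
z_j=b_j\cdot x+c_j+\sum_{i<j}w_{ji}\sigma_i(z_i),\qquad
F(x)=Lx+d+\sum_{j=1}^Na_j\sigma_j(z_j).
\end{equation}
This allows any depth, any widths and any skip connections.
\end{definition}

A function is \emph{tame} if it is definable, with parameters, in an o-minimal
expansion of the real field. We need only two facts \cite{vdD}. The functions
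definable in a given structure include $t^p$ for rational $p$ and are closed under
arithmetic operations, composition and differentiation. Each of them is, for large
$t$, of class $C^2$ and either constant or strictly monotone. In particular it has
an eventual sign and a limit in $[-\infty,\infty]$.

\begin{definition}[Admissible activations]
An activation $\sigma$ is \emph{admissible} if it is tame and, for some $\kappa>0$
and some real numbers $\alpha_\pm,\beta_\pm$,
\[
\sigma(t)=\alpha_\pm t+\beta_\pm+O(|t|^{-\kappa})\qquad\text{as }t\to\pm\infty .
\]
\end{definition}

For any activation, we say that $\sigma$ has a \emph{single asymptote} if
$\sigma(t)-\alpha t-\beta\to0$ as $|t|\to\infty$ for some $\alpha,\beta$. We say
that it has \emph{affine tails} if it is affine on each of $(-\infty,-R]$ and
$[R,\infty)$ for some $R$.

\subsection{The classification theorem}

\begin{theorem}\label{thm:main}
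Let $\sigma$ be admissible and let $n\ge2$. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The NJC holds for $\sigma$ in dimension $n$.
\item The fibers of the maps in $\NN^+_{n,N}(\sigma)$ have cardinality bounded by a
finite number independent of $N$.
\item Every feedforward network $\R^n\to\R^n$ with activation $\sigma$ and nowhere
vanishing Jacobian determinant is a diffeomorphism onto $\R^n$.
\item $\sigma$ has a single asymptote or has affine tails.
\end{enumerate}
\end{theorem}

All activations in the following table are admissible. Their tameness follows from
Wilkie's theorem on Pfaffian functions \cite{Wil}.

\begin{center}
\begin{tabular}{lll}
\toprule
Activation & Asymptotes at $-\infty$, $+\infty$ & NJC, $n\ge2$\\
\midrule
logistic, tanh, erf, arctan, softsign & two horizontal lines & false\\
softplus, GELU, SiLU, Mish & $0$ and $t$ & false\\
ELU with parameter $1$ & $-1$ and $t$ & false\\
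$t+\tanh t$ & $t-1$ and $t+1$ & false\\
$t+t/(1+t^2)$ & $t$ and $t$ & true\\
rational of type $(k+1,k)$, no real poles & equal & true\\
$C^1$ spline equal to leaky ReLU for large $|t|$ & affine tails & true\\
\bottomrule
\end{tabular}
\end{center}

\subsection{A geometric interpretation}

The following picture motivates the proofs but is not used in them. With a single
asymptote, the nonlinear part of a neuron is a function on the circle
$\R\cup\{\infty\}$. The input space then closes up, inside a product of circles, to
a cycle without boundary, and the signed number of preimages is the same over
almost every point. With two asymptotes, a neuron is naturally a function on the
interval $[-\infty,\infty]$, and the input space acquires a boundary at infinity.
In the plane, the image of this boundary can be pushed outward one triangle at a
time, and nothing prevents the triangles from overlapping.

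\section{Proof of the Classification}

We use Hadamard's theorems in the following form \cite{Had,Pla}. A $C^1$ map
$F:\R^n\to\R^n$ with nowhere vanishing Jacobian determinant is a diffeomorphism
onto $\R^n$ if it is proper, or if $\sup_x\|DF(x)^{-1}\|<\infty$.

\subsection{The case of a single asymptote}

\begin{theorem}\label{thm:one}
Let $F:\R^n\to\R^n$ be a feedforward network in which each activation $\sigma_j$ is
$C^1$ and has a single asymptote. If $\det DF$ vanishes nowhere, then $F$ is a
diffeomorphism onto $\R^n$.
\end{theorem}

Write $\sigma_j(t)=\alpha_jt+\beta_j+\rho_j(t)$, where $\rho_j(t)\to0$ as
$|t|\to\infty$. Substituting successively in \eqref{eq:net} and renaming the
coefficients, we obtain
\begin{equation}\label{eq:normal}
z_j=b_j\cdot x+c_j+\sum_{i<j}w_{ji}\rho_i(z_i),\qquad
F(x)=Lx+d+\sum_{j=1}^Na_j\rho_j(z_j).
\end{equation}
Thus $z_j-b_j\cdot x$ and $F(x)-Lx$ are bounded. If $L$ is invertible, $F$ is
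proper. The point is to exclude a singular $L$.

\begin{lemma}[Cancellation at infinity]\label{lem:cancel}
Suppose that in \eqref{eq:normal} every $\rho_j$ belongs to $C_c^\infty(\R)$ and
that $L$ is singular. Then
\[
\int_{\R^n}\chi(F(x))\det DF(x)\,dx=0\qquad\text{for all }\chi\in C_c^\infty(\R^n).
\]
\end{lemma}

\begin{proof}
The image of $F$ lies within a bounded distance of a hyperplane. Hence some
translate $\widetilde\chi$ of $\chi$ vanishes on it. The form
$(\chi-\widetilde\chi)\,dy_1\wedge\dots\wedge dy_n$ has compact support and
integral zero, so it equals $d\xi$ for a smooth compactly supported $(n-1)$-form
$\xi$. We must show that $\int F^*d\xi=0$.

Let $\Lambda x=(b_1\cdot x,\dots,b_N\cdot x,Lx)\in\R^{N+n}$. Regarding these
quantities in \eqref{eq:normal} as independent variables $u_1,\dots,u_{N+n}$ gives
a smooth map $H$ with $F=H\circ\Lambda$. Write
\[
H^*\xi=\sum_{|J|=n-1}f_J(u)\,du_J .
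\]
Let $R$ be large. If $j\le N$ and $|u_j|>R$, then $\rho_j(z_j)=0$, so $H$ agrees
there with the map obtained by deleting unit $j$. That map does not involve $u_j$.
If $j>N$ and $|u_j|>R$, then $H(u)$ lies outside the support of $\xi$. For every
index $j$ we therefore have:
\begin{enumerate}[label=(\roman*)]
\item $f_J(u)=0$ if $j\in J$ and $|u_j|>R$;
\item $f_J(u)=f_J(u')$ if $u,u'$ differ only in coordinate $j$ and
$|u_j|,|u'_j|>R$. The signs of $u_j$ and $u_j'$ may differ.
\end{enumerate}
Now $F^*d\xi=\sum_Jd(f_J\circ\Lambda)\wedge\Lambda^*du_J$. A summand vanishes if
the linear forms $\Lambda_j$, $j\in J$, are dependent. Otherwise complete
$v=(\Lambda_j)_{j\in J}$ to linear coordinates $(v,t)$ on $\R^n$. The summand is
then $\pm\partial_t(f_J\circ\Lambda)\,dt\wedge dv$. By (i) it vanishes unless
$v\in[-R,R]^{n-1}$. For $v$ in this cube there is a uniform $t_0$ such that each
$\Lambda_j$ either is independent of $t$ or exceeds $R$ in absolute value for
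$|t|\ge t_0$. Applying (ii) one coordinate at a time, we see that for fixed $v$ the
function $f_J\circ\Lambda$ takes a single value on $\{|t|\ge t_0\}$. So the summand
has compact support, and its integral in $t$ is zero.
\end{proof}

\begin{lemma}[Asymptotic values]\label{lem:null}
Let $F$ be as in \eqref{eq:normal}, with each $\rho_j$ of class $C^1$ and vanishing
at infinity. The set $Y$ of finite limits of sequences $F(x_k)$ with
$|x_k|\to\infty$ has measure zero.
\end{lemma}

\begin{proof}
Let $F(x_k)\to y$ and $|x_k|\to\infty$. Then $Lx_k$ is bounded. After passing to a
subsequence, $Lx_k$ converges, and there is a set $E\subset\{1,\dots,N\}$ such that
$b_j\cdot x_k$ converges for $j\in E$ while $|b_j\cdot x_k|\to\infty$ for
$j\notin E$. The linear map $\Lambda_Ex=((b_j\cdot x)_{j\in E},Lx)$ is bounded on
an unbounded sequence, so its rank is less than $n$.

Deleting from \eqref{eq:normal} all units outside $E$ gives a map
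$H_E\circ\Lambda_E$ with $H_E$ of class $C^1$. Since $\rho_j(z_j(x_k))\to0$ for
$j\notin E$, induction along the recursion shows that $y=H_E(\lim\Lambda_Ex_k)$.
Hence $Y$ lies in the finite union of the sets $H_E(\Imop\Lambda_E)$ for which
$\Lambda_E$ has rank less than $n$. Each is a $C^1$ image of a space of dimension
less than $n$, and so has measure zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Suppose that $L$ in \eqref{eq:normal} is singular. The set $F(\R^n)$ is open, so by
Lemma~\ref{lem:null} it contains a point $y_0\notin Y$. For some $r>0$, the
preimage of the ball $B(y_0,2r)$ is then bounded. Choose $\chi\ge0$ in
$C_c^\infty(B(y_0,r))$ with $\chi(y_0)>0$. Since $\det DF$ has constant sign,
\[
\int\chi(F)\det DF\ne0 .
\]
Approximate each $\rho_j$ by functions in $C_c^\infty(\R)$, uniformly on $\R$ and
in $C^1$ on compact sets, keeping all coefficients in \eqref{eq:normal} fixed. As
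the $\rho_j$ are uniformly continuous, the resulting networks $F_k$ converge to $F$
uniformly on $\R^n$ and in $C^1$ on compact sets. For large $k$, the function
$\chi\circ F_k$ vanishes outside the bounded set $F^{-1}(B(y_0,2r))$. Therefore
\[
\int\chi(F)\det DF=\lim_{k\to\infty}\int\chi(F_k)\det DF_k=0
\]
by Lemma~\ref{lem:cancel}, a contradiction. So $L$ is invertible, $F$ is proper,
and Hadamard's theorem applies.
\end{proof}

\begin{corollary}[Rational networks]
Let $F:\R^n\to\R^n$ be a feedforward network with activations $P_j/Q_j$, where
$P_j,Q_j$ are real polynomials, $Q_j$ has no real zero and
$\deg P_j\le\deg Q_j+1$. If $\det DF$ vanishes nowhere, then $F$ is a
diffeomorphism onto $\R^n$.
\end{corollary}

\begin{proof}
Polynomial division shows that each $P_j/Q_j$ has a single asymptote.
\end{proof}

This includes the networks of type $(3,2)$ of Boull\'e, Nakatsukasa and Townsend
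\cite{BNT}, whenever their activations have no real poles. The degree condition is
sharp, since feedforward networks with activation $t^2$ represent all polynomial
maps, among them Pinchuk's.

\subsection{The case of affine tails}

\begin{proposition}\label{prop:affine}
Let $F:\R^n\to\R^n$ be a feedforward network in which each activation is $C^1$ and
has affine tails. If $\det DF$ vanishes nowhere, then $F$ is a diffeomorphism onto
$\R^n$.
\end{proposition}

\begin{proof}
It suffices to show that $\{DF(x):x\in\R^n\}$ is compact, for then $\|DF^{-1}\|$ is
bounded. Choose $R$ that works for all activations. Assign to each unit one of the
intervals $(-\infty,-R]$, $[-R,R]$, $[R,\infty)$, and let $E$ be the set of units
assigned the middle one. Let $X$ be the set of $x$ for which every $z_j(x)$ lies in
its interval. Finitely many such sets cover $\R^n$. On $X$, the chain rule
expresses $DF(x)$ as a continuous function of
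$\zeta=(z_j(x))_{j\in E}\in[-R,R]^E$. We show that the set of values of $\zeta$ is
closed.

Fix $\zeta\in[-R,R]^E$. In \eqref{eq:net}, replace $\sigma_j(z_j)$ by the number
$\sigma_j(\zeta_j)$ for $j\in E$, and by the affine expression valid on the
assigned half-line for $j\notin E$. The resulting preactivations $\widehat z_j$ are
affine in $x$. Their linear parts do not depend on $\zeta$, and their constant
terms are continuous in $\zeta$. By induction on $j$, the value $\zeta$ occurs on
$X$ exactly when some $x$ makes $\widehat z_j=\zeta_j$ for $j\in E$ and puts
$\widehat z_j$ in its half-line for $j\notin E$. This is a system of $m$ linear
inequalities $Mx\le h(\zeta)$, with $M$ fixed and $h$ continuous. It is solvable if
and only if $h(\zeta)\in\Imop M+[0,\infty)^m$. That cone is finitely generated,
hence closed.
\end{proof}

\subsection{The remaining case}

\begin{theorem}\label{thm:flex}
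Let $\sigma$ be admissible, with neither a single asymptote nor affine tails.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $f$ be a $C^1$ map from a neighborhood of the closed unit disk
$\mathbb D\subset\R^2$ to $\R^2$, with $\det Df>0$. Then there are $N$, a network
$F\in\NN^+_{2,N}(\sigma)$ and a $C^1$ embedding $\iota:\mathbb D\to\R^2$ such that
$F\circ\iota=f$ on $\mathbb D$.
\item For each $n\ge2$ there is $c=c(\sigma,n)>0$ such that, for all large $N$,
some $F\in\NN^+_{n,N}(\sigma)$ has a fiber with at least
$cN^{\lfloor n/2\rfloor}$ points.
\end{enumerate}
\end{theorem}

The proof has three steps. We build a well-behaved sigmoid from $\sigma$, show that
a neuron can be split without losing positivity of the Jacobian determinant, and
then split once for each triangle of a polygon.

\subsubsection{Analytic step: a regular sigmoid in the span of the activation}

Write $\br t=1+|t|$. Call $s\in C^1(\R)$ a \emph{regular sigmoid} if
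$s(-\infty)=0$, $s(\infty)=1$, the derivative $g=s'$ is positive and even, and for
some $p>1$ and all large $t$ the function $g$ is convex and $\br t^pg(t)$ is
decreasing.

\begin{lemma}\label{lem:synth}
Under the hypotheses of Theorem~\ref{thm:flex}, the linear span $\mathcal V$ of the
constants and the functions $\sigma(bt+c)$ contains a regular sigmoid.
\end{lemma}

\begin{proof}
The space $\mathcal V$ is invariant under affine substitutions, and its elements
are definable in one o-minimal structure.

\emph{Distinct finite limits.} At one end at least, the difference $r$ between
$\sigma$ and its asymptote is not eventually zero. Since $r\to0$, tameness shows
that $|r|$ decreases strictly toward that end. Put
\[
s_1(t)=\begin{cases}\sigma(t+1)-\sigma(t),&\alpha_+\ne\alpha_-,\\
2\sigma(t)-\sigma(2t),&\alpha_+=\alpha_- .\end{cases}
\]
The limits of $s_1$ are $\alpha_\pm$ in the first case and $\beta_\pm$ in the
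second, and so are distinct. At the end just mentioned, $s_1$ differs from its
limit by $r(t+1)-r(t)$ or by $2r(t)-r(2t)$, which is eventually nonzero. Normalize
the limits to be $0$ and $1$. Then $r_+(t)=1-s_1(t)$ and $r_-(t)=s_1(-t)$ are
$O(t^{-\kappa})$ as $t\to\infty$, and are not both eventually zero.

\emph{Symmetry.} For $c\in\{0,1\}$ let
$s_2(t)=\frac12\bigl(s_1(c+t)+1-s_1(c-t)\bigr)$. Then $s_2(t)+s_2(-t)=1$ and
\[
\tau(t):=1-s_2(t)=\tfrac12\bigl(r_+(t+c)+r_-(t-c)\bigr).
\]
If $\tau$ were eventually zero for both values of $c$, we would have $r_-=-r_+$ and
$r_+(t+1)=r_+(t-1)$ for large $t$. As $r_+\to0$, both $r_\pm$ would be eventually
zero. So we may choose $c$ such that $\tau$ has an eventual nonzero sign.

\emph{The sign of the tail.} The limit $q=\lim_{t\to\infty}\tau(2t)/\tau(t)$
exists, and $q\le2^{-\kappa}<1$ because $\tau(2^k)=O(2^{-\kappa k})$. If $\tau$ is
eventually positive, put $s_3=s_2$. Otherwise put
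$s_3(t)=(1+b)s_2(2t)-bs_2(t)$ with $b>q/(1-q)$, so that
\[
1-s_3(t)=\tau(t)\bigl(q-b(1-q)+o(1)\bigr).
\]
In either case $1-s_3$ is eventually positive and tends to zero. By tameness the
even function $g_3=s_3'$ is positive for $|t|\ge T$, for some $T>0$. It is
integrable, with integral $1$.

\emph{Positivity everywhere.} Choose an even continuous $\chi\ge0$, supported in
$[-2T,2T]$, with $g_3+\chi>0$ on $\R$. As $k\to\infty$, the convolution of $\chi$
with $kg_3(k\,\cdot)$ tends to $\chi$ uniformly. Fix a large $k\ge1$ and replace
the convolution by a sufficiently fine symmetric Riemann sum. We obtain an even
function
\[
g_3(t)+\sum_jc_j\,k\,g_3\bigl(k(t-t_j)\bigr),\qquad c_j\ge0,\quad|t_j|\le2T,
\]
which is positive on $[-3T,3T]$. For $|t|\ge3T$ the first term is positive and the
others are nonnegative. Hence
\[
s(t)=\Bigl(s_3(t)+\sum_jc_js_3\bigl(k(t-t_j)\bigr)\Bigr)\Big/\Bigl(1+\sum_jc_j\Bigr)
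\]
lies in $\mathcal V$, has limits $0$ and $1$, has positive even derivative $g$, and
satisfies $1-s(t)=O(t^{-\kappa})$.

\emph{Regularity.} Being tame, positive and integrable, $g$ is eventually strictly
decreasing. It is eventually convex or concave, and positivity excludes concavity.
For large $t$ we have $g(t)\le\frac2t(1-s(t/2))=O(t^{-1-\kappa})$. For rational
$p\in(1,1+\kappa)$, the tame positive function $\br t^pg(t)$ therefore tends to
zero, so it is eventually decreasing.
\end{proof}

From now on $s$ is a regular sigmoid and $g=s'$.

\begin{lemma}\label{lem:g}
The function $g$ has the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is $C_0$ such that $g(t')\le C_0\bigl(\br t/\br{t'}\bigr)^pg(t)$
whenever $|t|\le|t'|$.
\item Let $0<\eta<1$. For all $\lambda>1$ close enough to $1$, the function
\begin{equation}\label{eq:phi}
\varphi(t)=s(t)-(1-\eta)s(\lambda t)\qquad\text{satisfies}\qquad
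\tfrac\eta2\,g\le\varphi'\le g .
\end{equation}
\item For fixed $\lambda>1$, as $\delta\to0$,
\[
\omega(\delta):=\sup\Bigl\{\frac{|g(\lambda(t+\tau))-g(\lambda t)|}{g(t)}:
t\in\R,\ |\tau|\le\delta\br t\Bigr\}\longrightarrow0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $T\ge1$ such that on $[T,\infty)$ the function $g$ is convex and
$\br t^pg(t)$ is decreasing. Part (a) holds with $C_0$ the ratio of the maximum to
the minimum of $\br t^pg(t)$ on $[0,T]$. For (b), note that $g(\lambda t)\le g(t)$
if $|t|\ge T$, while $g(\lambda t)/g(t)\to1$ uniformly on $[-T,T]$ as
$\lambda\to1$.

In (c), the range $|t|\le T$ is handled by uniform continuity. By evenness it
remains to treat $t\ge T$. Put $\lambda'=(1+\lambda)/2$. For small $\delta$ we have
$\lambda(t+\tau)\ge\lambda(1-2\delta)t\ge\lambda't$. By convexity, the Lipschitz
constant of $g$ on $[\lambda't,\infty)$ is at most
\[
\frac{g(t)-g(\lambda't)}{(\lambda'-1)t}\le\frac{g(t)}{(\lambda'-1)t}.
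\]
So the quotient in (c) is at most $2\lambda\delta/(\lambda'-1)$.
\end{proof}

\subsubsection{Algebraic step: splitting one neuron}

Let $(x,y)$ be the coordinates on $\R^2$. Consider a sum with at least two terms,
\[
F=d+\sum_ia_i\varphi_i(\ell_i),\qquad a_i,d\in\R^2,\qquad|\varphi_i'|\le g,
\]
where the $\ell_i$ are pairwise linearly independent linear forms. Call the sum
\emph{robust} if for some $\gamma>0$
\[
\det DF\ge\gamma\sum_{i<j}g(\ell_i)g(\ell_j)\qquad\text{on }\R^2 .
\]

\begin{lemma}[Splitting lemma]\label{lem:split}
Let $\eta,\lambda,\varphi$ be as in \eqref{eq:phi}. Let $F$ be a robust sum
containing a term $a\,s(\ell)$, where $\ell=\mu(y-\theta x)$ and $\mu>0$. Let
$u,v\in\R^2$ satisfy
\[
u+v=(1-\eta)a,\qquad\det(u,v)>0 .
\]
For all sufficiently small $\varepsilon>0$, replacing $a\,s(\ell)$ by the three
terms
\[
G=a\,\varphi(\ell)+u\,s\bigl(\lambda(\ell+\varepsilon x)\bigr)
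+v\,s\bigl(\lambda(\ell-\varepsilon x)\bigr)
\]
gives a robust sum $\widetilde F$.
\end{lemma}

\begin{proof}
We use $(x,\ell)$ as coordinates, which multiplies all Jacobian determinants by one
positive constant. The other forms in $F$ can be written
$\ell_j=\alpha_j\ell+\beta_jx$ with $\beta_j\ne0$. For small $\varepsilon$ the
forms in $\widetilde F$ are again pairwise independent. Below, $c$ and $C$ denote
positive constants independent of $\varepsilon$ and of the point. Put
\[
g_0=g(\ell),\qquad g_*=g(\lambda\ell),\qquad
g_\pm=g\bigl(\lambda(\ell\pm\varepsilon x)\bigr),\qquad h=\sum_jg(\ell_j),
\]
where $j$ runs over the other terms. Let $W$ be the sum over pairs in the
definition of robustness for $F$, so that $\det DF\ge\gamma W$ and $W\ge hg_0$. The
corresponding sum for $\widetilde F$ is
\[
\widetilde W=W+V+h(g_++g_-),\qquad V=g_0g_++g_0g_-+g_+g_- .
\]

We have $\partial_xG=\lambda\varepsilon(g_+u-g_-v)$ and
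$\partial_\ell G=\varphi'(\ell)a+\lambda(g_+u+g_-v)$. Since $a=(u+v)/(1-\eta)$,
\[
\det DG=\lambda\varepsilon\det(u,v)
\Bigl(\frac{\varphi'(\ell)(g_++g_-)}{1-\eta}+2\lambda g_+g_-\Bigr)
\ge c\,\varepsilon V
\]
by \eqref{eq:phi}. Next,
\[
G-a\,s(\ell)=u\bigl[s(\lambda(\ell+\varepsilon x))-s(\lambda\ell)\bigr]
+v\bigl[s(\lambda(\ell-\varepsilon x))-s(\lambda\ell)\bigr].
\]
The derivative of this difference has norm at most $C\Delta$, where
\[
\Delta=|g_+-g_*|+|g_--g_*|+\varepsilon(g_++g_-).
\]
The derivative of $E=F-a\,s(\ell)$ has norm at most $Ch$. For $2\times2$ matrices,
$\det(X+Y)-\det X-\det Y$ is bilinear in $(X,Y)$. Apply this to
$\widetilde F=E+G$ and to $F=E+a\,s(\ell)$, noting that $a\,s(\ell)$ has zero
Jacobian determinant. Subtracting gives
\begin{equation}\label{eq:key}
\det D\widetilde F\ge\gamma W+c\,\varepsilon V-C_1h\Delta,
\end{equation}
with $C_1$ independent of $\varepsilon$. By Lemma~\ref{lem:g}(c), fix $\delta>0$
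with $\omega(\delta)\le\min\{1,\gamma/(8C_1)\}$.

\emph{Case 1: $\varepsilon|x|\le\delta\br\ell$.} Here
$|g_\pm-g_*|\le\omega(\delta)g_0$ and $g_*\le C_0g_0$. Hence $g_\pm\le Cg_0$ and
$\Delta\le(2\omega(\delta)+C\varepsilon)g_0$. For small $\varepsilon$,
\[
C_1h\Delta\le\tfrac12\gamma hg_0\le\tfrac12\gamma W,\qquad h(g_++g_-)\le CW .
\]

\emph{Case 2: $\varepsilon|x|>\delta\br\ell$.} Let $t$ be any of the three numbers
$\ell$ and $\lambda(\ell\pm\varepsilon x)$. Then
$\br t\le\lambda(1+1/\delta)\varepsilon|x|$. On the other hand, for small
$\varepsilon$,
\[
|\ell_j|\ge\bigl(|\beta_j|-|\alpha_j|\varepsilon/\delta\bigr)|x|
\ge\tfrac12|\beta_j||x| .
\]
So $|t|\le|\ell_j|$ and $\br t/\br{\ell_j}\le C\varepsilon$, and
Lemma~\ref{lem:g}(a) gives
\[
h\le C\varepsilon^p\min\{g_0,g_+,g_-\}.
\]
Also $\Delta\le C(g_0+g_++g_-)$ and $\min\{g_0,g_+,g_-\}\,(g_0+g_++g_-)\le V$. Thus
$h\Delta$ and $h(g_++g_-)$ are at most $C\varepsilon^pV$. Because $p>1$, for small
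$\varepsilon$ we get
\[
C_1h\Delta\le\tfrac12c\,\varepsilon V,\qquad h(g_++g_-)\le V .
\]

In both cases \eqref{eq:key} yields
$\det D\widetilde F\ge\frac12(\gamma W+c\varepsilon V)$, and
$\widetilde W\le C(W+V)$. So $\widetilde F$ is robust.
\end{proof}

The lemma imposes no smallness on $u$ and $v$. Near the origin the two new neurons
are nearly indistinguishable from the old one. Where they separate, at distance of
order $1/\varepsilon$, their interaction with each other outweighs their
interaction with the rest of the network.

\subsubsection{Geometric-topological step: one splitting for each triangle}

Let $U\subset\R^2$ be open and let $f:U\to\R^2$ be $C^1$ with $\det Df>0$. An arc
in $U$ is \emph{straight} if $f$ maps it homeomorphically onto a segment. An
\emph{$f$-polygon} is a closed Jordan domain $P\subset U$ with a triangulation such
that all vertices lie on $\partial P$, all edges are straight, and $f$ maps each
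triangle homeomorphically onto a nondegenerate Euclidean triangle. Through $f$,
each triangle of $P$ carries barycentric coordinates.

\begin{lemma}\label{lem:polygon}
If $\mathbb D\subset U$, then $\mathbb D$ lies in the interior of an $f$-polygon.
\end{lemma}

\begin{proof}
Take a slightly larger concentric closed disk in $U$. Join closely spaced
consecutive points of its boundary circle by short straight arcs. For a fine enough
spacing, these arcs and their tangents are close to the circle and its tangents.
They then bound a closed Jordan domain $P\subset U$ with $\mathbb D\subset\inte P$.

Measure lengths, angles and directions in $P$ through $f$. Choose a direction
parallel to no side of $P$ and call it vertical. From each corner, draw the
vertical straight arcs that enter $\inte P$, continuing each until it first meets
$\partial P$. This happens because $f(P)$ is bounded. Two such chords either
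coincide or have disjoint interiors, and they cut $P$ into finitely many disks with
all angles at most $\pi$. In such a piece, a shortest path between two points is
straight. Hence $f$ maps the piece homeomorphically onto a convex polygon.
Triangulate each piece, using as vertices exactly those corners of $P$ and
endpoints of chords that lie on its boundary. All of them lie on $\partial P$.
\end{proof}

\begin{proposition}\label{prop:realize}
Let $P$ be an $f$-polygon with $m$ triangles, and let $K\subset\inte P$ be compact.
Then there are $F\in\NN^+_{2,3m+2}(s)$ and a $C^1$ embedding $\iota$ of a
neighborhood of $K$ into $\R^2$ such that $F\circ\iota=f$.
\end{proposition}

\begin{proof}
List the vertices counterclockwise as $p_0,\dots,p_M$, where $M=m+1$, and put
$q_j=f(p_j)$. The dual graph of the triangulation is a tree. So $P$ can be built
from the edge $p_0p_M$ by attaching the triangles one at a time, each along an edge
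of the current path from $p_0$ to $p_M$. Such a step \emph{introduces} a vertex
$p_j$ and replaces an edge $p_ip_l$ of the path by $p_ip_j$ and $p_jp_l$, where
$i<j<l$. As $f$ preserves orientation,
\begin{equation}\label{eq:orient}
\det(q_j-q_i,\;q_l-q_j)>0 .
\end{equation}
The vertices $p_0$ and $p_M$ count as introduced before all others.

\emph{Step 1: constants.} By compactness, choose
$0<\varrho<\dist(K,\partial P)$ and $\delta>0$ such that, for every $z\in P$, the
ball $B(z,2\varrho)$ lies in $U$, the map $f$ is injective on it, and
$f(B(z,\varrho))\supset B(f(z),\delta)$. Choose $\zeta>0$ with
\[
2(M+1)\zeta\le1,\qquad 2(M+1)\zeta\max_j|q_j|<\delta/2 .
\]
Choose $T>0$ with $\int_{|t|>T}g\le\zeta$, and put $r=\zeta/\max g$ and $R=2T/r$.

\emph{Step 2: the network.} Let $\eta,\lambda,\varphi$ be as in \eqref{eq:phi}, and
let $a_0\in\R^2$ satisfy $\det(a_0,q_M-q_0)>0$. Start from the robust sum
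\[
q_0+a_0s(x)+(q_M-q_0)s(y).
\]
At each stage, every edge $p_ip_l$ of the current path will correspond to a term
\[
(1-\eta)^k(q_l-q_i)\,s\bigl(\lambda^k(y-\theta x)\bigr),\qquad0\le k\le m .
\]
When a triangle $p_ip_jp_l$ is attached to this edge, apply
Lemma~\ref{lem:split} to this term with
\[
u=(1-\eta)^{k+1}(q_j-q_i),\qquad v=(1-\eta)^{k+1}(q_l-q_j).
\]
This is allowed by \eqref{eq:orient}. The two new edges receive terms of the
required form, with slopes $\theta-\varepsilon\lambda^{-k}$ and
$\theta+\varepsilon\lambda^{-k}$. The term containing $\varphi$ is never split
again.

After $m$ steps we have a robust sum $F$, so $\det DF>0$ on $\R^2$. Each $\varphi$
uses two units, so the width is $1+M+2m=3m+2$. Let $\theta_j$ be the final slope of
the edge $p_{j-1}p_j$, and put
\[
F^0(x,y)=q_0+\sum_{j=1}^M(q_j-q_{j-1})\,s(y-\theta_jx).
\]
For a constant $C_P$ depending only on $q_0,\dots,q_M$,
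\[
\sup|F-F^0|\le|a_0|+C_P\Bigl(\eta+\sup_{1\le\mu\le\lambda^m}\ \sup_t
|s(\mu t)-s(t)|\Bigr).
\]
This bound does not involve the numbers $\varepsilon$, and the supremum on the
right tends to zero as $\lambda\to1$. So we may choose $a_0$ and $\eta$, and then
$\lambda$, before the construction begins, so that $\sup|F-F^0|<\delta/2$.

When $p_j$ is introduced, the slopes of its two edges differ by
$2\varepsilon\lambda^{-k}$. Later steps change this difference by at most the sum
of the later values of $\varepsilon$. Taking each $\varepsilon$ to be a
sufficiently small multiple of the previous one, we obtain
$\theta_1<\dots<\theta_M$ and, for $0<i,j<M$,
\begin{equation}\label{eq:gaps}
\theta_{i+1}-\theta_i\ge R(\theta_{j+1}-\theta_j)\qquad
\text{if $p_i$ is introduced before $p_j$.}
\end{equation}

\emph{Step 3: a map from a half-plane to $P$.} For $x\ge0$ define the intervals
\[
I_0=(-\infty,\theta_1x),\qquad I_j=(\theta_jx,\theta_{j+1}x)\quad(0<j<M),\qquad
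I_M=(\theta_Mx,\infty),
\]
and let $w_j(x,y)=\int_{I_j}g(y-t)\,dt$. Then $w_j\ge0$, $\sum w_j=1$, and
summation by parts gives $F^0=\sum w_jq_j$. Call $j$ \emph{active} at $(x,y)$ if
$w_j>\zeta$. For an active $j$, the interval $I_j$ has length greater than $r$ and
meets the \emph{window} $[y-T,y+T]$.

We claim that the active vertices belong to a single triangle of $P$. This is clear
if no index other than $0$ and $M$ is active. Otherwise let $p_j$ be the active
vertex introduced last, by the triangle $p_ip_jp_l$ with $i<j<l$. The vertices
$p_i,p_l$ were introduced earlier. By \eqref{eq:gaps}, the intervals $I_i$ and
$I_l$ have length, possibly infinite, greater than $Rr=2T$. The window meets $I_j$
and cannot contain $I_i$ or $I_l$. So all active indices lie between $i$ and $l$.
Those strictly between $i$ and $l$, other than $j$, were introduced after $p_j$ and
are therefore inactive. This proves the claim.

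Put
\[
\widetilde w_j=\frac{\max\{w_j-\zeta,0\}}{\sum_i\max\{w_i-\zeta,0\}} .
\]
The denominator is at least $1-(M+1)\zeta\ge\frac12$, and
$\sum_j|\widetilde w_j-w_j|\le2(M+1)\zeta$. By the claim, the $\widetilde w_j$ are
the barycentric coordinates of a point $\psi_0(x,y)\in P$. The map
$\psi_0:\{x\ge0\}\to P$ is continuous and $f\circ\psi_0=\sum\widetilde w_jq_j$.
Consequently $|F-f\circ\psi_0|<\delta$ on the half-plane.

By Step 1, there is a unique point $\psi(x,y)\in B(\psi_0(x,y),\varrho)$ with
$f(\psi(x,y))=F(x,y)$. Near any given point of the half-plane, $\psi$ takes values
in one ball of radius $2\varrho$ on which $f$ is injective. There it equals
$f^{-1}\circ F$. So $\psi$ is $C^1$ and $\det D\psi>0$.

\emph{Step 4: the degree.} Choose $X$ with $(\theta_{j+1}-\theta_j)X>2T$ for all
$0<j<M$. Then choose $Y>T+X\max_j|\theta_j|$, and let $Q=[0,X]\times[-Y,Y]$.
\begin{itemize}[leftmargin=2em]
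\item On the bottom side of $Q$ the window lies in $I_0$, so $\psi_0=p_0$. On the
top side it lies in $I_M$, so $\psi_0=p_M$.
\item On the right side, the window meets at most two of the intervals, and these
are consecutive. So $\psi_0$ takes values in the boundary arc $p_0p_1\cdots p_M$.
\item On the left side, $I_1,\dots,I_{M-1}$ are empty. So $\psi_0$ takes values in
the edge $p_Mp_0$.
\end{itemize}
Hence $\psi_0|_{\partial Q}$ is homotopic in $\partial P$ to one counterclockwise
circuit. The straight-line homotopy from $\psi_0$ to $\psi$ on $\partial Q$ avoids
the open set
\[
O=\{z\in\inte P:\dist(z,\partial P)>\varrho\}\supset K .
\]
So $\psi|_{\partial Q}$ has winding number $1$ about every point of $O$. Since
$\det D\psi>0$, every point of $O$ has exactly one preimage in $Q$, and it lies in
the interior. The resulting inverse $\iota:O\to\inte Q$ is a $C^1$ embedding, and
$F\circ\iota=f\circ\psi\circ\iota=f$.
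\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flex}]
By Lemma~\ref{lem:synth} there is a regular sigmoid $s$ that is a constant plus a
linear combination of $N_0=N_0(\sigma)$ units of type $\sigma$. Thus
$\NN^+_{n,N}(s)\subset\NN^+_{n,N_0N}(\sigma)$. Part (i) follows from
Lemma~\ref{lem:polygon} and Proposition~\ref{prop:realize} with $K=\mathbb D$.

For (ii), let $f$ be the complex exponential on $U=\R^2$. The diagonals divide the
square ring $1\le\max\{|x|,|y|\}\le2$ into four trapezoids. Divide each of these
into two triangles. Going $k$ times around the ring and lifting through $f$ gives
an $f$-polygon with $8k$ triangles. A point inside one trapezoid has $k$ preimages
in the interior of this polygon. Take $K$ to be this set of preimages.
Proposition~\ref{prop:realize} gives $F\in\NN^+_{2,24k+2}(s)$ with $k$ points in
one fiber.

In dimension $n$, apply $F$ to $\lfloor n/2\rfloor$ disjoint pairs of coordinates,
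and apply $s$ to the last coordinate if $n$ is odd. The resulting network has
positive Jacobian determinant, has at most $14N_0nk$ units of type $\sigma$, and
has $k^{\lfloor n/2\rfloor}$ points in one fiber. Take
$k=\lfloor N/(14N_0n)\rfloor$ and add units with zero output weight to reach width
$N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implications (c)$\Rightarrow$(a)$\Rightarrow$(b) are immediate.
Theorem~\ref{thm:flex}(ii) gives (b)$\Rightarrow$(d). Theorem~\ref{thm:one} and
Proposition~\ref{prop:affine} give (d)$\Rightarrow$(c).
\end{proof}

\subsection{Questions that remain open}

Theorem~\ref{thm:flex}(i) is proved only in the plane. We do not know whether every
immersed ball of dimension $n\ge3$ occurs in a one-hidden-layer positive-Jacobian
network, or whether the exponent $\lfloor n/2\rfloor$ is optimal. We have not tried
to minimize the widths of the counterexamples. The classification also leaves out
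activations with no affine asymptote, and those with two asymptotes approached more
slowly than every power.

\section{Conclusion and Outlook}

For admissible activations and $n\ge2$, there is no intermediate behavior. Either
every locally invertible feedforward network is globally invertible, whatever its
depth and width, or one hidden layer already produces local diffeomorphisms with
arbitrarily large fibers. Which alternative holds can be read from the two ends of
the graph of the activation. The logistic function belongs to the second
alternative, and rational activations of at most linear growth without real poles
belong to the first. The principle proposed by Chen and Jiang is thus valid for a
class of networks in actual use, though not for the class in which it was stated.
For these networks, proving invertibility amounts to proving that one scalar
function has no zero.

\appendix
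\section{Supplementary Remarks}

\begin{remark}[The rigid case is not vacuous]
The activation $\sigma(t)=t+t/(1+t^2)$ is analytic and satisfies
$7/8\le\sigma'\le2$. If $B$ has rank $n$ and $A=B^T$, then $DF\ge\frac78B^TB$ as
quadratic forms. Since $\sigma'$ is bounded, $\det DF$ stays positive under small
changes of the weights. So $\NN^+_{n,N}(\sigma)$ contains an open set of networks
for every $N\ge n$. Bounds of this kind on $\sigma'$ do not by themselves imply the
NJC, as $t+\tanh t$ shows. On the other hand, if $\sigma$ is bounded and satisfies
(d) of Theorem~\ref{thm:main}, then $\NN^+_{n,N}(\sigma)$ is empty, because a
bounded map is not onto.
\end{remark}

\begin{remark}[Tameness cannot be omitted]\label{rem:wild}
Let $\sigma_0$ be the logistic function. For $\varepsilon>0$ put
\[
\sigma_\varepsilon(t)=\int_{-\infty}^t\sigma_0'(u)
\exp\bigl(-\varepsilon u^2\sin^2(e^{u^4+u})\bigr)\,du .
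\]
This function is analytic, has positive derivative, and approaches two distinct
limits exponentially fast. From
$0\le\sigma_0'(u)-\sigma_\varepsilon'(u)\le\varepsilon u^2\sigma_0'(u)$ we get
$\|\sigma_\varepsilon-\sigma_0\|_{C^1(\R)}=O(\varepsilon)$. Nevertheless \emph{the
NJC holds for $\sigma_\varepsilon$ in every dimension}.

To prove this, let $F\in\NN^+_{n,N}(\sigma_\varepsilon)$. Merge units with
identical preactivations and absorb constant units into $d$. Along a generic line
through the origin, the preactivations are then distinct affine functions
$\ell_i(t)=\beta_it+c_i$ with $\beta_i\ne0$. The polynomials
$P_i=\ell_i^4+\ell_i$ have pairwise nonconstant differences. Indeed, if $P_i-P_j$
is constant and $i\ne j$, the coefficients of $t^4$ and $t^3$ force
$\ell_j=-\ell_i$, and then $P_i-P_j=2\ell_i$ is not constant.

Consequently, in any nontrivial integer combination $\Phi=\sum k_ie^{P_i}$, one
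term dominates $\Phi'$ and $\Phi''$ as $t\to\infty$. So $\Phi'$ is eventually
monotone and $|\Phi'|\to\infty$. Integration by parts gives
$\int_T^{T+1}e^{\sqrt{-1}\,\Phi(t)}dt\to0$ as $T\to\infty$. By Weyl's criterion,
the curve $(e^{P_i(t)})_i$ visits every nonempty open subset of
$(\R/2\pi\mathbb Z)^N$ at arbitrarily large times.

By the Cauchy--Binet formula, along the line
\[
\det DF=\sum_{|I|=n}C_I\prod_{i\in I}\sigma_\varepsilon'(\ell_i),\qquad
C_I=\det A_I\det B_I,
\]
where $A_I$ and $B_I$ consist of the columns of $A$ and the rows of $B$ indexed by
$I$. Also
\[
\log\sigma_\varepsilon'(\ell_i(t))=-\varepsilon\beta_i^2t^2\sin^2(e^{P_i(t)})+O(t).
\]
Fix $I$ with $C_I\ne0$, and fix $\delta>0$ with
$\delta\sum_i\beta_i^2<\frac12\min_i\beta_i^2$. Let $t\to\infty$ through times at
which $\sin^2(e^{P_i(t)})<\delta$ for $i\in I$ and $\sin^2(e^{P_i(t)})>\frac12$ for
$i\notin I$. The term indexed by $I$ then dominates all the others, so $C_I>0$.

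Thus all $C_I$ are nonnegative and one is positive. It follows that $\det(ADB)>0$
for every positive diagonal matrix $D$. The rest is the familiar sign argument (see
\cite{Mul}). The mean value theorem, applied to each unit, gives
$F(x)-F(x')=ADB(x-x')$ for such a matrix $D$, and so $F$ is injective.
\end{remark}

\end{document}
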